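# Near-Optimal Approximations for Robust Submodular Minimization and Cooperative Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust submodular minimization asks for a feasible subset of $N$ elements that minimizes the maximum of $l$ monotone submodular functions. Iyer (2020) gave an $O(\sqrt{lN}\log N)$-approximation when linear costs can be minimized over the constraint. We remove both the dependence on $l$ and the logarithm. From a $\beta$-approximation for linear costs we obtain the ratio $(1+\epsilon)\sqrt{\beta N}$. This is optimal, including the leading constant, for algorithms that use the linear solver as a black box.

For $s$-$t$ cuts in directed or undirected graphs with $n$ vertices, we give a $(4+\epsilon)\sqrt n$-approximation. It is within $O(\sqrt{\log n})$ of the known lower bound. Even for $l=1$, the previous ratios in terms of $n$ were $O(n)$ for cooperative cuts and $O(n^{2/3})$ for the special case of label cuts. For $s$-$t$ paths in simple graphs we obtain $(2+\epsilon)n^{2/3}$ for every $l$, which is the optimal exponent.

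## 1 Introduction

Submodular costs describe situations in which elements become cheaper when they are chosen together. A function $f:2^V\to\mathbb R$ on a set $V$ of $N$ elements is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. It is *monotone* if $f(S)\le f(T)$ whenever $S\subseteq T$.

When several cost models are plausible, one wants a single solution that is cheap under all of them. For monotone submodular $f_1,\dots,f_l$ and a nonempty family $\mathcal C\subseteq 2^V$, Iyer [11] studied the problem
$$
\text{Robust-SubMin:}\qquad \min_{X\in\mathcal C}F(X),\qquad F(X)=\max_{1\le i\le l}f_i(X).
$$
His Ellipsoidal Approximation (EA) algorithm has ratio $O(\sqrt{lN}\log N)$, with a milder dependence on $l$ for some constraints. He left open the gap between his guarantees and the hardness bounds. We close this gap for general constraints given by an oracle, and nearly close it for cuts and paths.

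### 1.1 Motivating Applications

**Cooperative Cuts:** In image segmentation, a submodular cost on the edges of an $s$-$t$ cut rewards boundaries of uniform appearance [13]. The cost depends on a clustering of the edges. Guarding against $l$ different clusterings gives Robust-SubMin over cuts, and the same idea applies to matchings in image correspondence [11].

**Label Cuts:** Suppose each edge carries a label, and paying for a label deletes all edges that carry it. Separating $s$ from $t$ at minimum price is the weighted Label $s$-$t$ Cut problem, which models the blocking of intrusions [13, 22]. It is a cooperative cut problem with a single coverage function.

### 1.2 Related Work

**Constrained Submodular Minimization:** Goemans, Harvey, Iwata and Mirrokni [9] approximate one monotone submodular function on all sets, within $O(\sqrt N\log N)$, by the square root of a modular function. Later sketches also lose logarithmic factors beyond $\sqrt N$ [1, 5].

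With polynomially many value queries, there is a lower bound of $\Omega(\sqrt{N/\log N})$ for cardinality constraints [20]. For every fixed $\epsilon>0$, there are lower bounds of $n^{1-\epsilon}$ for spanning trees and perfect matchings and $n^{2/3-\epsilon}$ for paths [8]. For one function, [8] also attains these exponents. Bounds in terms of curvature appear in [12].

**Cooperative and Label Cuts:** For one function on a graph with $n$ vertices and $m$ edges, Jegelka and Bilmes [13] give the ratios $O(n)$ and $O(\sqrt m\log m)$, and a lower bound of $\Omega(\sqrt{n/\log n})$. They also show that the natural convex relaxation has integrality gap $n-1$. For label cuts, Tang and Zhang [21] obtain $O(n^{2/3}/\mathrm{OPT}^{1/3})$ with unit prices, and Zhang [22] obtains $O(n^{2/3})$ with general prices.

**Min-Max Combinatorial Optimization:** The modular case has advanced since [11]. Min-max paths can be approximated within $O(\log n\log l)$ in quasi-polynomial time [16], which is nearly optimal [4]. They can also be approximated within $O(n^\epsilon\log l)$ in polynomial time for fixed $\epsilon$ [2]. Such solvers can be used inside the algorithms of [11]. For general submodular costs, those algorithms still lose either the size of the optimal solution or $\sqrt m\log m$.

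### 1.3 Our Contributions

All our algorithms are deterministic and run in polynomial time. The three new ratios below do not depend on $l$.

1. **General constraints.** We obtain the ratio $(1+\epsilon)\sqrt{\beta N}$ by approximating $F$ on all sets within $(1+\epsilon)\sqrt N$ (Theorem 4). For $l=1$ this removes the logarithm from the bound of [9].
2. **Matching hardness.** The leading constant is optimal in the oracle model. For $l\ge\ln^2N$ we also determine the dependence on curvature in that model, up to a constant factor (Theorem 2 and Corollary 5).
3. **Cuts.** A lifted relaxation gives the ratio $(4+\epsilon)\sqrt n$ (Theorem 6). This improves the exponent of $n$ for both cooperative cuts and label cuts.
4. **Paths.** We obtain $(2+\epsilon)n^{2/3}$ in simple directed or undirected graphs (Theorem 8).

| Constraint | EA bound of [11] | This paper | Hardness |
|---|---|---|---|
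| Exact linear oracle | $O(\sqrt{lN}\log N)$ | $\sqrt N$ | $(1-\epsilon)\sqrt N$ (Corollary 5) |
| Cardinality | $O(\sqrt{N\log l/\log\log l}\,\log N)$ | $\sqrt N$ | $\Omega(\sqrt{N/\log N})$ [20] |
| Spanning trees | $O(\sqrt{m\min\{l,\log n\}}\log m)$ | $\sqrt m$ | $n^{1-\epsilon}$ [8] |
| Perfect matchings | $O(\sqrt{lm}\log m)$ | $\sqrt m$ | $n^{1-\epsilon}$ [8] |
| $s$-$t$ cuts | $O(\sqrt{lm}\log m)$ | $\min\{\sqrt m,\,4\sqrt n\}$ | $\Omega(\sqrt{n/\log n})$ [13] |
| $s$-$t$ paths (simple graphs) | $O(\sqrt{m\min\{l,\sqrt n\}}\log m)$ | $\min\{\sqrt m,\,2n^{2/3}\}$ | $n^{2/3-\epsilon}$ [8] |

*Table 1: Bounds for unrestricted curvature. The third column omits a factor $1+\epsilon$. Graph hardness bounds are worst cases over graphs with $n$ vertices. For cuts and matchings, [11] also gives the ratio $n$.*

## 2 Main Ideas and Techniques

This section fixes the model and collects the tools used in the proofs.

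**The Model:** The functions are given by value oracles, take rational values, and satisfy $f_i(\emptyset)=0$. Polynomial time means polynomial in the instance size, $l$, $1/\epsilon$ and the bit length of the values, where $0<\epsilon<1$. We write $w(X)=\sum_{j\in X}w_j$, and $X^*$ denotes an optimal solution. A *$\beta$-oracle* for $\mathcal C$ takes weights $w\ge0$ and returns $X\in\mathcal C$ with $w(X)\le\beta\min_{Y\in\mathcal C}w(Y)$.

**Curvature:** A function $f$ has curvature at most $\kappa\in[0,1]$ if $f(V)-f(V\setminus j)\ge(1-\kappa)f(j)$ for all $j$. By submodularity, this implies $f(X)\ge(1-\kappa)\sum_{j\in X}f(j)$. As in [11], put
$$K(b,\kappa)=\frac{b}{\kappa+(1-\kappa)b}.$$

**The Lovász Extension:** For an index $i$ and an ordering of $V$, the *greedy vector* assigns to each element its marginal $f_i$-value with respect to its predecessors. Let $\mathcal H$ be the set of all greedy vectors of all the $f_i$. These vectors are nonnegative. For $x\ge0$ define
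$$\hat F(x)=\max_{h\in\mathcal H}\langle h,x\rangle .$$
By [6, 17], $\hat F$ is the maximum of the Lovász extensions of the $f_i$. In particular $\hat F(1_X)=F(X)$, and a maximizing $h$ is found by sorting $x$ and trying each $i$.

By its definition, $\hat F$ is monotone, subadditive and positively homogeneous. Hence $F$ is monotone and subadditive, and for $\theta>0$,
$$F(\{j:x_j\ge\theta\})\le \hat F(x)/\theta. \tag{1}$$

A constraint $\hat F(x)\le\gamma$ is a system of linear inequalities in $(x,\gamma)$ that can be separated in polynomial time. We use the following form of the ellipsoid method [10]. Suppose a rational polytope has defining inequalities of polynomial bit length and a polynomial-time separation oracle. Then in polynomial time one can detect that it is empty, or find a vertex maximizing a given linear function.

**Guessing the Scale:** For rational $\delta\in(0,1)$, let
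$$\mathcal B_\delta=\{0\}\cup\{F(j)(1+\delta)^r:\ j\in V,\ r=0,1,\dots,\lceil\log_{1+\delta}N\rceil\}.$$

**Lemma 1.** *For every $X\subseteq V$, some $B\in\mathcal B_\delta$ satisfies $F(X)\le B\le(1+\delta)F(X)$.*

**Proof:** If $F(X)=0$, take $B=0$. Otherwise let $j$ maximize $F(j)$ over $X$, so that $F(j)\le F(X)\le NF(j)$. Take the least $r\ge0$ with $F(j)(1+\delta)^r\ge F(X)$. $\square$

**The Common Approach:** Each algorithm pays for part of its solution with a multiple of a vector whose $\hat F$-value is at most $B$. The work lies in bounding the remainder. For general constraints and for paths, we pay for the remainder element by element. For cuts, the remainder can contain too many edges for this. We instead show that it costs only $2B$ per *vertex*.

## 3 Algorithms and Hardness Results

We first prove the oracle lower bound and then give the algorithm that matches it. Cuts and paths follow. For those problems, $G=(\mathcal V,\mathcal E)$ is a loopless graph with $n$ vertices and $m$ edges, and the ground set is $V=\mathcal E$.

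### 3.1 Hardness of Robust-SubMin

Like [9, 20], we hide a random optimal set. Here the functions are known to the algorithm, and the set is hidden in the constraint.

**Theorem 2.** *Let $\beta\ge1$, $\kappa\in[0,1]$ and $6/\epsilon<l\le\sqrt{N/\beta}$. Put $b=\lfloor\sqrt{N/\beta}/l\rfloor$. There are $l$ monotone submodular functions on $N$ elements, each of curvature at most $\kappa$, with the following property.*

*Consider any randomized algorithm that accesses $\mathcal C$ only through at most $q$ calls to a $\beta$-oracle. For some $\mathcal C$ and some $\beta$-oracle, it returns a $(1-\epsilon)\beta lK(b,\kappa)$-approximate solution with probability at most $(q+1)e^{-\epsilon^3l/54}$.*

**Proof:** Put $\delta=\epsilon/3$, $g=\lfloor(1-\delta)\beta lb\rfloor$ and $r=\lfloor(1-\delta)g\rfloor$. Since $\delta l>2$,
$$r\ge(1-2\delta)\beta lb-2>(1-\epsilon)\beta lb. \tag{2}$$
In particular, $1\le r<g$.

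Take disjoint blocks $V_1,\dots,V_l$, each consisting of $g$ groups of $b$ elements. They use $lgb\le\beta l^2b^2\le N$ elements. Any remaining elements have no effect on the functions. Define
$$f_i(X)=\kappa\cdot\#\{\text{groups of }V_i\text{ that meet }X\}+(1-\kappa)|X\cap V_i|.$$
These functions are monotone and submodular, with curvature at most $\kappa$.

Let $\mathcal C_0$ consist of all sets of $r$ elements that lie in $r$ distinct groups of one block. Choose a group $G_i$ from each block, uniformly and independently. Put $T=\bigcup_iG_i$ and $\mathcal C=\mathcal C_0\cup\{T\}$. Every set in $\mathcal C_0$ has value $r$, whereas $F(T)=b/K(b,\kappa)$. By (2), only $T$ can achieve the stated ratio.

On a query $w$, the oracle returns the lexicographically first minimizer of $w$ over $\mathcal C_0$ if this is a legal answer. Otherwise it returns $T$, which is then the minimizer over $\mathcal C$.

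Fix $w\ge0$, and let $\tau=\min_{X\in\mathcal C_0}w(X)$. We bound the probability that the oracle returns $T$. This cannot happen if $\tau=0$, so assume $\tau>0$. For each group $\Gamma$, define
$$L=\frac{\tau}{g-r},\qquad \mu(\Gamma)=\min_{j\in \Gamma}w_j,\qquad Y(\Gamma)=\min\{1,\mu(\Gamma)/L\}.$$

In every block, the values $Y(\Gamma)$ sum to at least $g-r$. Indeed, if some $r$ groups have $\mu(\Gamma)\le L$, their cheapest elements form a member of $\mathcal C_0$. These groups then contribute at least $\tau/L=g-r$. Otherwise, more than $g-r$ groups contribute $1$ each.

Thus $Z=\sum_iY(G_i)$ is a sum of independent $[0,1]$ variables with $\mathbb EZ\ge l(g-r)/g\ge\delta l$. The Chernoff bound gives $\Pr[Z<(1-\delta)\mathbb EZ]\le e^{-\delta^3l/2}$. Outside this event,
$$w(T)\ge bLZ\ge\frac{(1-\delta)bl}{g}\,\tau\ge\frac{\tau}{\beta},$$
so the answer from $\mathcal C_0$ is legal.

Now fix the random bits of the algorithm, and simulate it with every answer taken from $\mathcal C_0$ as above. This determines at most $q$ queries and at most one output, none of which depends on $T$. The real execution differs from the simulation with probability at most $qe^{-\delta^3l/2}$. The simulated output equals $T$ with probability at most $g^{-l}\le e^{-\delta^3l/2}$. Averaging over the random bits and then fixing a suitable $T$ proves the theorem. $\square$

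Taking $l=\lfloor\sqrt{N/\beta}\rfloor$ gives $b=1$ and modular functions. So for fixed $\beta$, beating $\sqrt{\beta N}$ by any constant factor requires $e^{\Omega(\sqrt N)}$ oracle calls, even in the modular case.

### 3.2 Proportional Fairness Based Algorithm

The EA algorithm approximates the functions separately and loses $\sqrt l$ when it combines them. We approximate $F$ directly. We keep the square-root form of [9], but use a separate surrogate for each scale, as sketching algorithms do [1, 5].

For $B\ge0$, put
$$V_B=\{j:F(j)\le B\},\qquad Q_B=\{x\in[0,1]^{V_B}:\hat F(x)\le B\},$$
where vectors are extended by zero outside $V_B$. Our weights come from a point that approximately maximizes $\sum_j\ln z_j$ over $Q_B$. The exact maximizer is the proportionally fair point [14], which also underlies Lozanovskii's factorization [18]. We use a standard iteration in the style of [15].

**Lemma 3.** *Suppose $k=|V_B|\ge1$. In time polynomial in the input size and $1/\delta$, one can find a strictly positive $z\in Q_B$ such that $\sum_jx_j/z_j\le(1+\delta)k$ for all $x\in Q_B$.*

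**Proof:** The polytope $Q_B$ contains every unit vector, so we can start from $z=(1/k,\dots,1/k)$. Find a vertex $x$ of $Q_B$ that maximizes $\sum_jx_j/z_j$, and stop if the value is at most $(1+\delta)k$. Otherwise replace $z$ by $(z+\eta x)/(1+\eta)$, where $\eta=\delta/(4k)$, and repeat.

Each step increases $\sum_j\ln z_j$ by
$$
\sum_j\ln\Big(1+\eta\frac{x_j}{z_j}\Big)-k\ln(1+\eta)\ \ge\ \ln\Big(1+\frac{\delta(1+\delta)}4\Big)-\frac\delta4\ \ge\ \frac{\delta^2}8 .
$$
Here we used $\prod_j(1+u_j)\ge1+\sum_ju_j$ and $u-u^2/2\le\ln(1+u)\le u$ for nonnegative arguments.

The sum starts at $-k\ln k$ and never exceeds $0$, so there are at most $8k\ln k/\delta^2$ steps. The vertices of $Q_B$ have polynomial bit length regardless of the objective. Hence so do all the iterates. $\square$

For each $B\in\mathcal B_\delta$, compute this point $z$ (when $V_B\neq\emptyset$) and set
$$
w^B_j=\begin{cases}B^2/z_j,& j\in V_B,\\ F(V)^2,& j\notin V_B.\end{cases}
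$$
The algorithm calls the $\beta$-oracle on each $w^B$ and returns the answer with the smallest value of $F$.

**Theorem 4.** *With $\delta=\epsilon/2$, every $X\subseteq V$ satisfies*
$$F(X)\ \le\ \min_{B\in\mathcal B_\delta}\sqrt{w^B(X)}\ \le\ (1+\epsilon)\sqrt N\,F(X). \tag{3}$$
*Consequently, for every $l$ and every $\mathcal C$ with a $\beta$-oracle, the algorithm is a polynomial-time $(1+\epsilon)\sqrt{\beta N}$-approximation for Robust-SubMin.*

**Proof:** Inequality (3) is trivial for $X=\emptyset$, so assume $X\ne\emptyset$.

For the left inequality, fix $B$. If $X\not\subseteq V_B$, then $w^B(X)\ge F(V)^2\ge F(X)^2$. Otherwise put $R=\sum_{j\in X}1/z_j$ and $\lambda=\sqrt R/2$. The arithmetic-geometric mean inequality gives $1\le\lambda z_j+1/(4\lambda z_j)$. Therefore, coordinatewise,
$$1_X\le\lambda z+\sum_{j\in X}\frac{1}{4\lambda z_j}\,1_{\{j\}}.$$
Apply $\hat F$, using $\hat F(z)\le B$ and $F(j)\le B$:
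$$F(X)\le\lambda B+\frac{BR}{4\lambda}=B\sqrt R=\sqrt{w^B(X)}.$$

For the right inequality, take $B$ from Lemma 1. Then $X\subseteq V_B$ and $1_X\in Q_B$. By Lemma 3,
$$w^B(X)\le(1+\delta)NB^2\le(1+\delta)^3NF(X)^2\le(1+\epsilon)^2NF(X)^2 .$$

Finally, let $B$ attain the minimum in (3) for $X^*$, and let $\hat X$ be the oracle's answer to $w^B$. Then
$$F(\hat X)^2\le w^B(\hat X)\le\beta\, w^B(X^*)\le(1+\epsilon)^2\beta N\,F(X^*)^2.\qquad\square$$

**Corollary 5.** *Fix $\beta\ge1$, let $N\to\infty$, and suppose $\ln^2N\le l\le N^{O(1)}$. For functions of curvature at most $\kappa$, the best ratio achievable with polynomially many calls to a $\beta$-oracle is*
$$\Theta\Big(\min\Big\{\sqrt{\beta N},\ \frac{\beta l}{1-\kappa}\Big\}\Big).$$
*For $\kappa=1$ it is $(1\pm o(1))\sqrt{\beta N}$.*

**Proof:** The first upper bound is Theorem 4. The second comes from the averaging algorithm of [11]: the weights $w_j=\sum_if_i(j)$ satisfy $F(X)\le w(X)\le lF(X)/(1-\kappa)$.

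For the lower bounds, we may apply Theorem 2 with any $l'\le l$, since repeating a function does not change $F$. When $l'\ge\ln^2N$, the success probability in that theorem is $o(1)$ for polynomial $q$ and fixed $\epsilon$.

Take $l'=\min\{l,\lfloor\sqrt{N/\beta}\rfloor\}$. Then $\beta l'b\ge\sqrt{\beta N}/2$ and $K(b,\kappa)\ge\frac12\min\{b,1/(1-\kappa)\}$. This proves the first claim when $l'=l$. When $l'<l$, we have $b=1$, so $\beta l'K(b,\kappa)\ge\sqrt{\beta N}/2$.

For $\kappa=1$, take $l'=\lceil\ln^2N\rceil$ instead. Then $\beta l'K(b,1)=\beta l'b=(1-o(1))\sqrt{\beta N}$. $\square$

### 3.3 Lifted Relaxation Algorithm for Cuts

We work with directed graphs and allow parallel arcs. For an undirected graph, replace each edge by two opposite arcs, and evaluate $f_i$ on the edges underlying a set of arcs. This preserves monotonicity, submodularity, and the costs of cuts and paths.

Let $\partial S$ be the set of arcs leaving $S\subseteq\mathcal V$. Every arc set that separates $s$ from $t$ contains some $\partial S$ with $s\in S$ and $t\notin S$. So it suffices to consider these sets.

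The relaxation uses product variables in the manner of Sherali and Adams [19]. Let $A$ be the set of all ordered pairs of distinct vertices, adjacent or not. There are variables $p_v$ for $v\in\mathcal V$, $x_a$ for $a\in A$, and $y_{a,a'}$ for $a,a'\in A$, all in $[0,1]$. For an arc $e$ from $u$ to $v$, the subscript $e$ stands for the pair $uv$, and $\bar e$ stands for $vu$.

Given $B$, we impose the following constraints for all $a,a'\in A$ and all distinct vertices $u,v,w$:
$$p_s=1,\qquad p_t=0,\qquad x_{uv}-x_{vu}=p_u-p_v, \tag{4}$$
$$y_{a,a'}=y_{a',a},\qquad y_{a,a}=x_a,\qquad y_{a,uw}\le y_{a,uv}+y_{a,vw}, \tag{5}$$
$$\hat F\big((x_e)_{e\in\mathcal E}\big)\le B,\qquad \hat F\big((y_{a,e})_{e\in\mathcal E}\big)\le B\,x_a. \tag{6}$$

Every $s$-$t$ cut with $F(\partial S)\le B$ gives a solution: take $p=1_S$, $x_{uv}=p_u(1-p_v)$ and $y_{a,a'}=x_ax_{a'}$. The last constraint in (6) says that the budget still holds after conditioning on the pair $a$ being cut.

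For each $B\in\mathcal B_{\epsilon/4}$, the algorithm finds a solution of (4)–(6) if one exists. It then forms the sets $S_\tau=\{v:p_v>\tau\}$ for $\tau\in[0,1)$, of which fewer than $n$ are distinct. It returns the cheapest cut $\partial S_\tau$ over all $B$ and $\tau$.

**Theorem 6.** *For every $l$, this algorithm is a polynomial-time $(4+\epsilon)\sqrt n$-approximation for Robust-SubMin over $s$-$t$ cuts, in directed or undirected multigraphs. In particular, this ratio holds for cooperative cuts and for weighted label cuts.*

Fix a solution of (4)–(6). Call an arc $e$ from $u$ to $v$ *forward* if $p_u>p_v$. By (4), every forward arc satisfies
$$x_e>x_{\bar e}\ge0. \tag{7}$$
Let $\mathcal E^+[U]$ be the set of forward arcs with both ends in $U$. The next lemma is the main step. The recursive splitting in its proof is familiar from cut sparsification [3]. Our task is to find a cheap split that counts arcs in both directions, although (6) only controls directed cuts.

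**Lemma 7.** *Every nonempty $U\subseteq\mathcal V$ satisfies $F(\mathcal E^+[U])\le2B(|U|-1)$.*

**Proof:** Since $F(Y)=\max_{h\in\mathcal H}h(Y)$, it suffices to fix $h\in\mathcal H$ and prove $h(\mathcal E^+[U])\le2B(|U|-1)$. We use induction on $|U|$. Write $Y=\mathcal E^+[U]$. The claim is trivial if $h(Y)=0$, which covers the case $|U|=1$. So assume $h(Y)>0$.

*Step 1: choose an arc to condition on.* By (6) and nonnegativity, $\sum_{e\in Y}h_ey_{a,e}\le Bx_a$ for every $a\in A$. Using the symmetry of $y$, then this bound, and then (7), we get
$$
\begin{aligned}
\sum_{e\in Y}h_e\sum_{e'\in Y}h_{e'}\big(y_{e,e'}+y_{e,\bar e'}\big)
&=\sum_{e'\in Y}h_{e'}\sum_{e\in Y}h_e\big(y_{e',e}+y_{\bar e',e}\big)\\
&\le B\sum_{e'\in Y}h_{e'}\big(x_{e'}+x_{\bar e'}\big)\\
&\le2B\sum_{e\in Y}h_ex_e .
\end{aligned}
$$
Since $h(Y)>0$, some $e\in Y$ satisfies
$$\sum_{e'\in Y}h_{e'}\big(y_{e,e'}+y_{e,\bar e'}\big)\le2Bx_e. \tag{8}$$
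Let $u_0$ and $v_0$ be the tail and head of $e$. By (7), $x_e>0$.

*Step 2: split $U$.* Define $d(v,v)=0$ and
$$d(u,v)=\frac{y_{e,uv}+y_{e,vu}}{x_e}\qquad(u\ne v).$$
This function is symmetric. By (5), it satisfies the triangle inequality, and $d(u_0,v_0)\ge y_{e,e}/x_e=1$. Write $d(e')$ for the distance between the ends of an arc $e'$. Then (8) says that $\sum_{e'\in Y}h_{e'}d(e')\le2B$.

Choose $\rho$ uniformly from $[0,1)$, and put
$$U_1=\{v\in U:d(u_0,v)\le\rho\},\qquad U_2=U\setminus U_1 .$$
Always $u_0\in U_1$ and $v_0\in U_2$. An arc with ends $u,v\in U$ has one end in each part with probability at most $|d(u_0,u)-d(u_0,v)|\le d(u,v)$. Hence, for some $\rho$, the arcs of $Y$ between the two parts, in either direction, have total $h$-weight at most $2B$.

*Step 3: recurse.* Both parts are nonempty and smaller than $U$. By induction,
$$h(Y)\le2B+2B(|U_1|-1)+2B(|U_2|-1)=2B(|U|-1).\qquad\square$$

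We now prove Theorem 6.

**Proof:** The system has $O(n^4)$ variables and can be solved in polynomial time as described in Section 2. By Lemma 1, the algorithm tries some $B$ with $F(X^*)\le B\le(1+\epsilon/4)F(X^*)$. The system is feasible for this $B$. Each $S_\tau$ contains $s$ and excludes $t$.

Put $\theta=1/(2\sqrt n)$ and define
$$H=\{e\in\mathcal E:x_e\ge\theta\},\qquad U_\tau=\{v:|p_v-\tau|<\theta\}.$$
Consider an arc $e\in\partial S_\tau$ from $u$ to $v$. Then $p_u>\tau\ge p_v$, so $e$ is forward. If $e\notin H$, then (4) gives $p_u-p_v\le x_e<\theta$, so both ends of $e$ lie in $U_\tau$.

Therefore $\partial S_\tau\subseteq H\cup\mathcal E^+[U_\tau]$. By (1), (6) and Lemma 7,
$$F(\partial S_\tau)\le\frac B\theta+2B|U_\tau| .$$
If $\tau$ is uniform in $[0,1)$, each vertex lies in $U_\tau$ with probability at most $2\theta$. So some $\tau$ has $|U_\tau|\le2\theta n$. For this $\tau$,
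$$F(\partial S_\tau)\le\frac B\theta+4B\theta n=4\sqrt n\,B\le(4+\epsilon)\sqrt n\,F(X^*).\qquad\square$$

### 3.4 Continuous Relaxation Algorithm for Paths

Paths need no lifting. As before, we may assume that the graph is directed. We now require that it has no parallel arcs.

Put $\theta=n^{-2/3}$. For each $B\in\mathcal B_{\epsilon/2}$, do the following.

1. Delete the arcs with $F(e)>B$.
2. On the remaining arcs, find a unit $s$-$t$ flow $x$ with $0\le x\le1$ and $\hat F(x)\le B$. If there is none, skip this $B$.
3. Give length $0$ to the arcs with $x_e\ge\theta$ and length $1$ to the other remaining arcs. Compute a shortest $s$-$t$ path.

Return the path with the smallest value of $F$. The analysis uses the layer counting of Even and Tarjan [7], which was applied to label cuts in [21].

**Theorem 8.** *For every $l$, this algorithm is a polynomial-time $(2+\epsilon)n^{2/3}$-approximation for Robust-SubMin over $s$-$t$ paths in simple directed or undirected graphs.*

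**Proof:** Take $B$ with $F(X^*)\le B\le(1+\epsilon/2)F(X^*)$. The optimal path survives the deletion and provides a feasible flow. Let $P$ be the computed path, and let $D$ be its length. Its arcs of length $0$ cost at most $B/\theta$ in total, by (1). Each of its other arcs costs at most $B$. Hence $F(P)\le B/\theta+BD$.

Let $U_r$ be the set of vertices at distance $r$ from $s$. For $0\le r<D$, every remaining arc that leaves $U_0\cup\dots\cup U_r$ goes from $U_r$ to $U_{r+1}$ and has length $1$. These arcs carry at least one unit of flow in total, and each carries less than $\theta$. There are at most $|U_r||U_{r+1}|$ of them, so
$$|U_r|+|U_{r+1}|\ge2\sqrt{|U_r||U_{r+1}|}\ge2/\sqrt\theta .$$
Summing over $r$ gives $2n\ge2D/\sqrt\theta$. Therefore
$$F(P)\le B/\theta+Bn\sqrt\theta=2n^{2/3}B\le(2+\epsilon)n^{2/3}F(X^*).\qquad\square$$

### 3.5 Analysis of the Bounds for Various Constraints

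Linear costs can be minimized exactly over cardinality constraints, matroid bases, perfect matchings, edge covers, cuts and paths. Knapsack covering has a fully polynomial approximation scheme. Theorem 4 therefore gives the ratio $(1+\epsilon)\sqrt N$ for all of these constraints.

The cited lower bounds in Table 1 already hold for $l=1$. For cardinality constraints and cuts, our ratios are within $O(\sqrt{\log N})$ and $O(\sqrt{\log n})$ of them, respectively. For paths, trees and matchings in simple graphs, our exponents of $n$ are optimal, since $\sqrt m\le n$ in the last two cases. So for each of these five constraints, allowing many functions does not change the best worst-case exponent.

The EA bound for constant $l$ improves as well. For the constraints covered by that case, the majorization-minimization algorithm of [11] has ratio at most $(1+\epsilon)/(1-\kappa)$. Taking the better of its output and ours gives $O(K(\sqrt N,\kappa))$, with no logarithm in the first argument of $K$.

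## 4 Conclusions

With a $\beta$-oracle and $l\ge\ln^2N$ functions, the best ratio for Robust-SubMin is $(1\pm o(1))\sqrt{\beta N}$. For every $l$, cuts admit the ratio $O(\sqrt n)$ and paths in simple graphs admit $O(n^{2/3})$, and both exponents are optimal.

A factor of $\sqrt{\log n}$ still separates the upper and lower bounds for cuts. Corollary 5 settles the role of curvature only in the oracle model, so better ratios may be possible for cuts when the functions are nearly modular. Finally, our algorithms rely on the ellipsoid method and have not been evaluated experimentally. A combinatorial algorithm with the guarantee of Theorem 6 would be useful for segmentation.
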